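\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ps}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{The Limits of Tracking and Annealing with the Dikin Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a log-concave distribution may change if one step of the Dikin walk per round is to track it. For a $\nu$-self-concordant barrier in dimension $d$, and linear potentials that change by $\delta$ per round, Narayanan and Rakhlin bounded the error by $O(\delta d^3\nu^2)$. We show that with the best step sizes the worst-case error is $\min\{1,\delta d^2\nu\}$, up to one logarithmic factor, and we find the corresponding rates for Lipschitz and smooth potentials. The upper bound rests on a Poincar\'e inequality with constant $O(\nu)$, valid for every barrier and every log-concave measure. Neither conductance nor the spectral gap can give this rate: in the worst case they give $d^3\nu^2$ and $d^3\nu$. We also answer, in the negative, Narayanan and Rakhlin's question of whether the walk can anneal Lipschitz convex functions efficiently. For an explicit function, accuracy $\eps$ requires $\Omega(\min\{d\nu/\eps^2,e^{d/64}\})$ steps, even if each temperature and step size is chosen with full knowledge of the function and of the trajectory so far.
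\end{abstract}

\section{Introduction}

Fix a convex body $\K\subset\R^d$, $d\ge2$, together with a $\nu$-self-concordant barrier $F$. Consider probability measures $\mu_0,\mu_1,\ldots$ on $\K$ with densities
\begin{equation}\label{eq:mu}
\mu_t(x)\propto e^{-s_t(x)},\qquad \|s_t-s_{t-1}\|_\K\le\delta,
\end{equation}
where the potentials $s_t$ are convex and $\|\cdot\|_\K$ is the supremum norm. Narayanan and Rakhlin \cite{NR} showed that a single step of the Dikin walk per round follows such a sequence when $\delta$ is small. For linear potentials their error bound is $O(\delta d^3\nu^2)$. They also used the walk for simulated annealing, obtaining a cost polylogarithmic in $1/\eps$ for linear objectives but quadratic in $1/\eps$ for Lipschitz ones. They left open whether the walk can do better in the second case \cite[Section 5.3]{NR}. This paper finds the limits of both results.

Most later work on the walk, which is due to Kannan and Narayanan \cite{KN}, concerns a fixed target. For a general barrier, Narayanan \cite{Na} proved mixing from a warm start in $O(d^3\nu^2)$ steps. Sharper bounds use the symmetry parameter $\bar\nu$ of \cite{LLV} and extra regularity of the metric \cite{KoV}. The strongest general result we know is that of Chen and Kook \cite{CK}: for linear potentials and a strongly self-concordant Hessian metric, $\tilde O(d\bar\nu)$ steps suffice. Applied to $d\cdot D^2F$, it gives $\tilde O(d^2\nu^2)$ for an arbitrary barrier. A regularized walk for Lipschitz and smooth potentials on polytopes is analyzed in \cite{MV}, and changing targets are treated by gradient methods, under different assumptions, in \cite{LMV}.

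We allow each potential to be the sum of a linear, an $L$-Lipschitz and a $\kappa$-smooth convex function. This covers the three concrete step size conditions of \cite{NR}. We prove that the worst-case tracking error, with the best step sizes, is
\[
\min\big\{1,\ \delta\,\nu\,(d^2+L^2+d\kappa)\big\}
\]
up to one logarithmic factor. Likewise, the worst-case mixing time from a warm start is $\tilde\Theta(\nu(d^2+L^2+d\kappa))$. We also locate the loss in the earlier analysis. For linear potentials, the conductance bound of \cite{NR} is optimal up to a logarithm, whatever the step size. A factor $\nu$ is lost in Cheeger's inequality. A further factor $d$ is lost by any argument that uses the spectral gap, because the walk can have traps of very small measure.

For annealing, the answer to the open question is no. The dependence $\nu/\eps^2$ is necessary for every rule that selects temperatures and step sizes, including rules that reheat and rules that watch the walk. All our lower bounds concern the Dikin walk and are not oracle lower bounds. Other algorithms escape them by rounding \cite{KaV,LV}, by using a barrier for the epigraph of the objective \cite{KoV}, or by replacing the walk altogether \cite{GSTY}.

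Several ideas are borrowed. Bounding moments of the rejection probability under the stationary law of the point and the proposal is a technique from \cite{WSC}, which \cite{CK} brought to the Dikin walk. Lemma~\ref{lem:reject} is a version of it. Points of small acceptance probability give lower bounds for other Metropolis chains in \cite{LST,BJ}. Sharp ridges are a known obstacle for evolution strategies \cite{Gl}, and our hard objective is a modified ridge.

Section~\ref{sec:geom} states the Poincar\'e inequality, and Section~\ref{sec:chain} studies the chain for a fixed target. The matching bounds for tracking are in Section~\ref{sec:track}, and annealing and prediction are in Section~\ref{sec:apps}. The longer proofs are deferred to Sections~\ref{sec:proofs} and~\ref{sec:accept}. Section~\ref{sec:sc} lists the facts (F1)--(F4) that we use about barriers. Throughout, $c$, $C$ and $d_0$ are positive universal constants, and $c,C$ may differ between occurrences. The Euclidean norm is $|\cdot|$, and $B^n$ is the unit ball of $\R^n$.

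\section{A Poincar\'e Inequality Induced by the Barrier}\label{sec:geom}

Write $H(x)=D^2F(x)$, let $\|v\|_x^2=v^{\mathsf T}H(x)v$, and let $\|\cdot\|_x^*$ be the dual norm. In this metric every log-concave measure has isoperimetric constant at least $c/\nu$ \cite[Theorem 1]{NR}. Cheeger's inequality then gives a Poincar\'e constant $O(\nu^2)$. We show that the Poincar\'e constant is in fact $O(\nu)$. To apply this directly to a Markov chain, we use a pointwise gradient in the manner of Haj\l asz \cite{Ha}, at a single scale.

\begin{theorem}\label{thm:poincare}
Let $\mu$ be a log-concave probability density on $\K$, and let $0<\eta\le1$. Let $f$ and $g\ge0$ be bounded Borel functions on $\operatorname{int}\K$ such that
\begin{equation}\label{eq:haj}
|f(x)-f(y)|\le g(x)+g(y)\qquad\text{whenever }\|x-y\|_x\le\eta .
\end{equation}
Then
\[
\Var_\mu f\le \frac{C\nu}{\eta^2}\int g^2\,d\mu .
\]
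\end{theorem}

For smooth $f$, letting $\eta\to0$ gives $\Var_\mu f\le C\nu\int(\|\nabla f\|^*_x)^2d\mu$. The gain can be seen on an interval. Near the midpoint, $F''$ can be as large as $\nu^2$, and isoperimetry is governed by this maximum. The Poincar\'e constant is governed by the integral of $F''$, which is an increment of $F'$ and is therefore $O(\nu)$.

\section{The Markov Chain}\label{sec:chain}

Given a step size $\sigma>0$, let $G_x$ be the density of $N(x,\sigma^2H(x)^{-1})$. The parameter $r$ of \cite{NR} equals $\sigma\sqrt{2d}$. For a target $\mu\propto e^{-s}$, the density of an accepted proposal is
\[
Q_x(z)=\min\big\{G_x(z),\ e^{s(x)-s(z)}G_z(x)\big\},\qquad z\in\operatorname{int}\K,
\]
and $a(x)=\int Q_x$ is the acceptance probability. The lazy Dikin walk $\Ps$ moves from $x$ according to $\frac12Q_x$ and otherwise stays put. It is reversible with respect to $\mu$, and $0\preceq\Ps\preceq I$ on $L^2(\mu)$. Its Dirichlet form is $\cE(f,g)=\inner{f,(I-\Ps)g}_\mu$. Writing $\cE(f)=\cE(f,f)$, we have
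\begin{equation}\label{eq:dir}
\cE(f)=\frac14\iint(f(x)-f(z))^2Q_x(z)\,dz\,d\mu(x),\qquad
\|\Ps f\|^2_{L^2(\mu)}\le\|f\|^2_{L^2(\mu)}-\cE(f).
\end{equation}
The spectral gap is $\Gap=\inf_f\cE(f)/\Var_\mu f$. The conductance is $\Phi=\inf_{0<\mu(S)\le1/2}\cE(1_S)/\mu(S)$.

We fix the Euclidean scale by assuming that $\K$ lies in a ball of radius $2$. Let $\cS(L,\kappa)$ consist of all sums of a linear function, a convex $L$-Lipschitz function, and a convex function with $\kappa$-Lipschitz gradient. The linear part is unrestricted. Put
\[
\Lambda=d+L+\sqrt{d\kappa}.
\]
By (F1), $|v|\le2\|v\|_x$. Hence, for $s\in\cS(L,\kappa)$, any subgradient $\nabla s(x)$ and $\|v\|_x\le1$,
\begin{equation}\label{eq:taylor}
s(x+v)\le s(x)+\inner{\nabla s(x),v}+4L\|v\|_x+2\kappa\|v\|_x^2 .
\end{equation}
In the rest of this section, $s\in\cS(L,\kappa)$.

\subsection{Admissible Step Sizes}

The next two lemmas are proved in Section~\ref{sec:accept}. The first is a form of \cite[Lemma 3]{NR}, and says that short steps behave well at every point. The second says that steps longer by nearly $\sqrt d$ behave well at most points.

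\begin{lemma}\label{lem:overlap}
There is a universal $c_0>0$ with the following property. If $\sigma\le d^{-1/2}$ and $\|x-y\|_x\le c_0\sigma$, then $d_{TV}(G_x,G_y)\le1/20$. If also $\sigma\le c_0/(\Lambda\sqrt d)$, then $\int\min\{Q_x,Q_y\}\ge1/20$.
\end{lemma}

\begin{lemma}\label{lem:reject}
For every $\sigma>0$ and $2\le p\le d$, we have $\|1-a\|_{L^p(\mu)}\le C\sqrt p\,\sigma\Lambda$.
\end{lemma}

\subsection{Spectral Gap and Conductance}

\begin{proposition}\label{prop:weak}
Let $2\le p\le d$, and let $\sigma=c/(\Lambda\sqrt p)$ for a small enough constant $c$. Then every bounded $f$ satisfies
\[
\Var_\mu f\le\tau\big(\cE(f)+\zeta\|f\|_\K^2\big),\qquad \tau=C\nu\Lambda^2p,
\]
with $\zeta=e^{-p}$ if $p<d$ and $\zeta=0$ if $p=d$. In particular, for linear $s$ and $\sigma=cd^{-3/2}$, we have $\Gap\ge c/(d^3\nu)$.
\end{proposition}

\begin{proof}
Let $\mathcal B=\{a<3/4\}$ if $p<d$, and $\mathcal B=\emptyset$ if $p=d$. Lemma~\ref{lem:reject} and Markov's inequality give $\mu(\mathcal B)\le\zeta$. Suppose $x,y\notin\mathcal B$ and $\|x-y\|_x\le c_0\sigma$. Then $\int\min\{Q_x,Q_y\}\ge1/20$. Indeed, for $p=d$ this is Lemma~\ref{lem:overlap}, and for $p<d$ the integral is at least $1-\frac1{20}-\frac14-\frac14$.

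Integrate $|f(x)-f(y)|\le|f(x)-f(z)|+|f(y)-f(z)|$ against $\min\{Q_x,Q_y\}$ and apply Cauchy--Schwarz. This shows that \eqref{eq:haj} holds with $\eta=c_0\sigma$ and
\[
g(x)=20\Big(\int(f(x)-f(z))^2Q_x(z)\,dz\Big)^{1/2}+2\|f\|_\K1_{\mathcal B}(x),
\]
where the last term covers pairs with a point in $\mathcal B$. Now apply Theorem~\ref{thm:poincare}.
\end{proof}

For linear $s$, \cite[Lemma 4]{NR} gives $\Phi\ge c/(d^{3/2}\nu)$. The following example shows that no step size improves either that bound or our bound on the gap, beyond logarithms. It is constructed in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:trap}
Let $d\ge d_0$ and $26\le\nu\le e^{\sqrt d}$. The cylinder $[-1,1]\times B^{d-1}$ has a $\nu$-self-concordant barrier such that, for the uniform target and every $\sigma>0$,
\[
\Phi\le\frac{C\log(d\nu)}{d^{3/2}\nu}\qquad\text{and}\qquad \Gap\le\frac{C\log^2(d\nu)}{d^3\nu}.
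\]
\end{theorem}

\section{The Speed Limit for Tracking}\label{sec:track}

Let $s_0,\ldots,s_T\in\cS(L,\kappa)$ satisfy \eqref{eq:mu}, so that
\begin{equation}\label{eq:ratio}
e^{-2\delta}\le\mu_{t-1}/\mu_t\le e^{2\delta}.
\end{equation}
Let $\Ps_t$ be the walk with target $\mu_t$ and step size $\sigma_t$, and let $\cE_t$ be its Dirichlet form. We start from $\pi_0=\mu_0$ and take one step per round, so that the law at time $t$ is $\pi_t=\pi_{t-1}\Ps_t$.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Let $p=\min\{d,\,7\log(T\nu\Lambda)\}$ and $\sigma_t=c/(\Lambda\sqrt p)$. Then for every $t\le T$,
\[
d_{TV}(\pi_t,\mu_t)\le C\delta\nu\Lambda^2p .
\]
\end{theorem}

\begin{proof}
Take $\tau$ and $\zeta$ from Proposition~\ref{prop:weak}. Then $1\le\tau\le C\nu\Lambda^3$ and $\zeta\le(T\nu\Lambda)^{-7}$. We may assume $\delta\tau\le1/4$, since otherwise the claim is trivial. Set $s_t=s_T$ for $t>T$. Since $\mu_t\Ps_t=\mu_t$,
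\begin{equation}\label{eq:tele}
\pi_t-\mu_t=\sum_{j=1}^t(\mu_{j-1}-\mu_j)\Ps_j\cdots\Ps_t .
\end{equation}
Fix $j$. Define signed measures by $m_0=\mu_{j-1}-\mu_j$ and $m_{k+1}=m_k\Ps_{j+k}$. Let $f_k=dm_k/d\mu_{j+k}$, which has mean zero, and let $v_k=\int f_k^2\,d\mu_{j+k}$. By reversibility, $f_{k+1}=(\Ps_{j+k}f_k)\,\mu_{j+k}/\mu_{j+k+1}$. Thus \eqref{eq:ratio} gives $\|f_k\|_\K\le3\delta e^{2\delta k}$. By \eqref{eq:dir} and Proposition~\ref{prop:weak},
\[
v_{k+1}\le e^{2\delta}\big((1-1/\tau)v_k+9\zeta\delta^2e^{4\delta k}\big),
\qquad\text{so}\qquad
v_k\le9\delta^2\big(e^{-k/(2\tau)}+k\zeta e^{k/\tau}\big).
\]
For $k\le k_0=\lceil4\tau\log T\rceil$ we have $k\zeta e^{k/\tau}\le C\tau T^5\zeta\le CT^{-2}$. Therefore
\[
\|m_k\|_1\le\sqrt{v_k}\le C\delta\big(e^{-k/(4\tau)}+1/T\big).
\]
The outer inequality also holds for $k>k_0$, because $\|m_k\|_1\le\|m_{k_0}\|_1\le C\delta/T$. Summing in \eqref{eq:tele}, with $k=t-j+1$, gives $\|\pi_t-\mu_t\|_1\le C\delta\tau$.
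\end{proof}

\subsection{The Lower Bound}

Let $F_B(y)=-\log(1-|y|^2)$ be the standard barrier of a unit ball. Its parameter is $1$. With $q=1-|y|^2$, its Hessian has eigenvalues
\begin{equation}\label{eq:ball}
\frac2q\ \text{ on }y^\perp,\qquad \frac{2+2|y|^2}{q^2}\ \text{ along }y .
\end{equation}
For $\nu\ge2$ and $n=d-1\ge6$, write $x=(x_1,y)$ and take
\begin{equation}\label{eq:cyl}
\K=[-1,1]\times B^n,\qquad F(x)=(\nu-1)F_B(x_1)+F_B(y).
\end{equation}
The coordinate $\phi(x)=x_1$ moves slowly at every step size. The reason is that a reversible chain in equilibrium decreases $|y|$ as often as it increases it, while a long Gaussian step rarely decreases $|y|$.

\begin{lemma}\label{lem:slow}
In the setting \eqref{eq:cyl}, every target $\mu$ and every $\sigma>0$ satisfy
\[
\cE(\phi)\le\frac{4\,\E_\mu|y|^2}{\nu(n-3)(n-5)} .
\]
\end{lemma}

\begin{proof}
Write the proposal as $(x_1+h_1,y+h)$. Given $x$, the increments $h_1$ and $h$ are independent, and $\E h_1^2\le\sigma^2/\nu$. The function $\mu(x)Q_x(z)$ is symmetric in $(x,z)$ and at most $\mu(x)G_x(z)$. Hence
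\[
\cE(\phi)\le\tfrac12\,\E\big[h_1^2\,1\{|y+h|\le|y|\}\big]\le\frac{\sigma^2}{2\nu}\,\p\big[|y+h|\le|y|\big].
\]
Fix $y\neq0$. By \eqref{eq:ball}, $\inner{y,h}$ is centered, with variance at most $\sigma^2q^2|y|^2/2$. The part of $h$ orthogonal to $y$ is independent of $\inner{y,h}$ and has squared length $\sigma^2qY/2$, where $Y\sim\chi^2_{n-1}$. The event $|y+h|\le|y|$ requires $-2\inner{y,h}\ge\sigma^2qY/2$. Given $Y$, Chebyshev's inequality bounds its probability by $8|y|^2/(\sigma Y)^2$. Finally, $\E Y^{-2}=1/((n-3)(n-5))$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge d_0$, $\nu\ge2$, $L,\kappa\ge0$ and $0<\delta\le1$. In the setting \eqref{eq:cyl}, let
\[
s_t(x)=L|y|+\tfrac\kappa2|y|^2-\delta t\,x_1 .
\]
There is a time $N\le\nu\Lambda^2$ such that, for every sequence of step sizes,
\[
d_{TV}(\pi_N,\mu_N)\ge c\min\{1,\ \delta\nu\Lambda^2\}.
\]
\end{theorem}

\begin{proof}
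Multiplying a radial density by a nonincreasing function of $|y|$ cannot increase $\E|y|^2$. Comparison with the densities proportional to $e^{-L|y|}$ and $e^{-\kappa|y|^2/2}$ on $\R^n$ gives
\[
\E_{\mu_t}|y|^2\le\min\{1,\ n(n+1)/L^2,\ n/\kappa\}\le Cn^2/\Lambda^2 .
\]
By Lemma~\ref{lem:slow},
\begin{equation}\label{eq:slow}
\cE_t(\phi)\le C/(\nu\Lambda^2)\qquad\text{for all }t.
\end{equation}
Let $N=\lfloor\min\{1/\delta,\,c_1\nu\Lambda^2\}\rfloor$, with a small constant $c_1$ to be chosen. For $d_0$ large, $N\ge1$.

Put $g_t=\pi_t/\mu_t-1$ and $f_t=\pi_{t-1}/\mu_t-1$, so that $g_t=\Ps_tf_t$. By \eqref{eq:ratio} and induction, $1+f_t$ and $1+g_t$ take values in $[e^{-2\delta t},e^{2\delta t}]$. For $t\le N$ it follows that $|f_t|,|g_t|\le C\delta N$ and $|f_t-g_{t-1}|\le C\delta$. Using \eqref{eq:dir}, \eqref{eq:ratio} and $\delta N\le1$, we obtain
\[
\int g_t^2\,d\mu_t+\cE_t(f_t)\le\int f_t^2\,d\mu_t\le\int g_{t-1}^2\,d\mu_{t-1}+C\delta^2N .
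\]
Since $g_0=0$, summation gives $\sum_{t\le N}\cE_t(f_t)\le C\delta^2N^2$.

Now $\E_{\pi_0}\phi=0$ and $\E_{\pi_t}\phi-\E_{\pi_{t-1}}\phi=-\cE_t(f_t,\phi)$. By Cauchy--Schwarz and \eqref{eq:slow},
\[
|\E_{\pi_N}\phi|\le\Big(\sum_{t\le N}\cE_t(f_t)\Big)^{1/2}\Big(\sum_{t\le N}\cE_t(\phi)\Big)^{1/2}\le C\sqrt{c_1}\,\delta N .
\]
On the other hand, $\E_{\mu_N}\phi=\coth(\delta N)-1/(\delta N)\ge\delta N/4$. Since $|\phi|\le1$, a small enough $c_1$ gives $d_{TV}(\pi_N,\mu_N)\ge\delta N/16$.
\end{proof}

The bound on $\E_{\pi_N}\phi$ is uniform in the step sizes. The theorem therefore also covers random step sizes drawn independently of the walk.

The factor $\nu$ does not depend on our having inflated the barrier. When $\nu=2k+3\le d$ with $k\geq 1$, replace the interval in \eqref{eq:cyl} by the polytope
\[
\{(x_1,w)\in\R^{1+k}:\ \tfrac12\le x_1\le1,\ \ 0\le w_i\le x_1/\sqrt k\},
\]
with its logarithmic barrier, and take $n=d-k-1$. The polytope has a simple vertex, so every barrier for the new body has parameter at least $k+1\ge\nu/3$ \cite[Proposition 2.3.6]{NN}. The two constraints on each $w_i$ contribute at least $v_1^2$ to $\|v\|_x^2$, so $\E h_1^2\le\sigma^2/k$. Adding $M\sum_iw_i$ to every potential, with $M$ large, makes $x_1$ nearly uniform under $\mu_0$. Then $\E_{\mu_N}\phi-\E_{\mu_0}\phi\ge c\delta N$, and the same proof applies.

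\begin{corollary}\label{cor:warm}
Let $s\in\cS(L,\kappa)$, $\pi_0\le M\mu$ and $0<\eps<1/2$. With a suitable step size, the walk is within total variation distance $\eps$ of $\mu$ after $C\nu\Lambda^2\log^2(M\nu\Lambda/\eps)$ steps. For $d\geq d_0$ and $\nu\geq2$, there is an instance with $M=2$ and $\eps=1/10$ in which every step size needs $c\nu\Lambda^2$ steps.
\end{corollary}

\begin{proof}
By \eqref{eq:dir} and Proposition~\ref{prop:weak}, the $\chi^2$-divergence after $k$ steps is at most $M^2(e^{-k/\tau}+\tau\zeta)$. Take $p=\min\{d,C\log(M\nu\Lambda/\eps)\}$. For the lower bound, take $\mu=\mu_0$ from Theorem~\ref{thm:lower} and $\pi_0=(1+\phi)\mu$. After $k$ steps the mean of $\phi$ is $\inner{\phi,\Ps^k\phi}_\mu\ge\frac13-k\cE(\phi)$. Now use \eqref{eq:slow}.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Simulated Annealing for Lipschitz Objectives}

Let $f$ be convex and $1$-Lipschitz, and let $X_0$ be uniform on $\K$. The schedule of \cite{KaV,NR} uses the potentials $\beta_tf$, with $\beta_t=(1-d^{-1/2})^{-t}$. It stops after $\tilde O(\sqrt d)$ phases, when $\beta_t$ has order $d/\eps$. For $d\geq 9$, each target has a density of $L^2$ norm at most $5$ with respect to the next \cite[Lemma 5]{NR}. It is therefore within $O(1/M)$, in total variation, of a law whose density with respect to the next target is at most $M$. Apply Corollary~\ref{cor:warm} in each phase, with $M$ polynomial in $d/\eps$. We find that an $\eps$-optimal point is reached, with constant probability, in $\tilde O(d^{5/2}\nu/\eps^2)$ steps. For linear $f$ the bound is $\tilde O(d^{5/2}\nu)$, compared with $\tilde O(d^{7/2}\nu^2)$ in \cite{NR}.

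We now show that no schedule removes the factor $\nu/\eps^2$. An \emph{annealing rule} chooses, before each step, an inverse temperature $\beta\in[0,\infty)$ and a step size $\sigma>0$. The choice may be random, and may depend on $f$ and on the whole past, including rejected proposals. The walk then takes one step with potential $\beta f$ and step size $\sigma$.

\begin{theorem}\label{thm:anneal}
Let $d=n+5\ge8$, $\nu\ge2$ and $0<\eps\le1/16$. Equip $\K=B^n\times B^5$ with the barrier $F(u,y)=(\nu-1)F_B(u)+F_B(y)$, and let
\[
f(u,y)=\tfrac12|y|+\tfrac12\max\big\{|y|,\ 4\eps(1-u_1)\big\}.
\]
This function is convex and $1$-Lipschitz, with minimum $0$. Let $X_0$ be uniform on $\K$, or let $X_0=0$. Then for every annealing rule and every $N$,
\[
\p\Big[\min_{t\le N}f(X_t)\le\eps\Big]\le2(N+1)\exp\Big(\frac{CN\eps^2}{\nu}-\frac d{32}\Big).
\]
In particular, for $d\ge d_0$, success with probability $1/2$ requires $N\ge c\min\{d\nu/\eps^2,\ e^{d/64}\}$.
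\end{theorem}

For $\nu=2$ the barrier is the standard one. The theorem rules out every bound of the form $\mathrm{poly}(d,\nu)\,\eps^{-2+\alpha}$ or $\mathrm{poly}(d)\,\nu^{1-\alpha}\eps^{-2}$ with $\alpha>0$. The exponents of $\eps$ and $\nu$ are thus settled. Our bounds place the exponent of $d$ between $1$ and $5/2$, and we do not determine it.

The proof follows the direction $u/|u|$. Both the proposal and the Hastings correction are invariant under rotations of $u$, so on their own they only randomize this direction. The objective favors the direction $e_1$, but with a slope of order $\eps$, and the fluctuations of $|y|$ mask this slope at every temperature. Near the boundary of $B^5$ those fluctuations become small. The maximum in the definition of $f$ removes the dependence on $u$ there.

\subsection{Sequential Prediction}

Consider a fixed sequence of $T$ linear losses with values in $[0,1]$. Exponential weights with rate $\eta$ and a uniform prior has regret at most $D/\eta+\eta T/8$ against any comparator whose Kullback--Leibler divergence from the prior is at most $D$ \cite[Lemma 12]{NR}. By Theorem~\ref{thm:upper} with $\delta=\eta$, replacing exact samples by one step of the walk per round adds at most $C\eta Td^2\nu\log(Td\nu)$. Optimizing $\eta$ gives expected regret $O\big(d\sqrt{\nu DT\log(Td\nu)}\big)$. The factor $d^{3/2}\nu$ in the bound of \cite{NR} thus becomes $d\sqrt\nu$, up to the logarithm.

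\section{Proofs}\label{sec:proofs}

We use two classical results. The first is the localization lemma \cite{LS}. If $\varphi_1,\varphi_2$ are lower semicontinuous integrable functions on $\R^d$ with positive integrals, then there are points $x,y$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1\varphi_i((1-t)x+ty)\,l(t)^{d-1}dt>0,\qquad i=1,2.
\]
The second is Muckenhoupt's inequality \cite{Mu}. For positive weights $\gamma,w$ on an interval $[t_1,b)$ and locally absolutely continuous $\psi$,
\begin{equation}\label{eq:muck}
\int_{t_1}^b(\psi-\psi(t_1))^2\gamma\ \le\ 4\sup_{t_1<t<b}\Big(\int_t^b\gamma\cdot\int_{t_1}^t\frac1w\Big)\int_{t_1}^b\psi'^2w .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:poincare}}]
\emph{Step 1: the differential inequality on a line.} Restrict $F$ to a line, and let $\gamma$ be a log-concave probability density supported on a compact interval in $\operatorname{int}\K$. We claim that
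\begin{equation}\label{eq:1d}
\Var_\gamma\psi\le C\nu\int\frac{\psi'^2}{F''}\,\gamma .
\end{equation}
Let $\Gamma(t)=\int_t^\infty\gamma$. For $j\ge1$ define $t_j$ by $\Gamma(t_j)=2^{-j}$, and let $l_j$ be the length of $J_j=[t_j,t_{j+1}]$.

The function $\gamma\circ\Gamma^{-1}$ is concave on $(0,1)$, because its derivative is $-(\log\gamma)'\circ\Gamma^{-1}$. A positive concave function on $(0,1)$ varies by a factor of at most $6$ on $[2^{-j-2},3\cdot2^{-j-1}]$. The preimage of this interval under $\Gamma$ consists of $J_j$, which has mass $2^{-j-1}$, and of an interval of mass at least $2^{-j-2}$ on each side of $J_j$. Hence both side intervals have length at least $l_j/12$, and $\gamma\ge2^{-j}/(12\,l_j)$ on $J_j$.

The side intervals lie in $\K$, so (F3) gives $F'(t_{j+1})\le12\nu/l_j$ and $-F'(t_j)\le12\nu/l_j$. Therefore
\[
\int_{J_j}\frac{F''}\gamma\le12\,l_j2^j\big(F'(t_{j+1})-F'(t_j)\big)\le288\,\nu2^j .
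\]
Summing the geometric series gives $\Gamma(t)\int_{t_1}^tF''/\gamma\le576\,\nu$ for $t>t_1$. Apply \eqref{eq:muck} with $w=\gamma/F''$, and argue in the same way to the left of the median $t_1$. This proves \eqref{eq:1d}.

\emph{Step 2: the theorem on a line.} Measure length by $\sqrt{F''}\,dt$. By (F2), the function $(F'')^{-1/2}$ is $1$-Lipschitz, so the segment $[x,y]$ has length at least $\log(1+\|x-y\|_x)$. Thus \eqref{eq:haj} applies to any two points at distance at most $\eta/2$.

If $[x,y]$ is longer than $\eta/2$, cut it into pieces whose lengths lie in $[\eta/8,\eta/4]$. In each piece choose a point at which $g$ is at most its average with respect to length. Apply \eqref{eq:haj} along the resulting chain from $x$ to $y$. In either case,
\[
|f(x)-f(y)|\le g(x)+g(y)+\frac{16}\eta|\psi(x)-\psi(y)|,\qquad\text{where }\psi'=g\sqrt{F''}.
\]
Square this, integrate against $\gamma\otimes\gamma$, and use \eqref{eq:1d}. The result is
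\begin{equation}\label{eq:needle}
\Var_\gamma f\le A\int g^2\gamma,\qquad A=C\nu/\eta^2 .
\end{equation}

\emph{Step 3: localization.} By approximation, we may assume that $\mu$ is continuous on $\R^d$ and has compact support $\K'\subset\operatorname{int}\K$. To arrange this, multiply $\mu$ by a small power of $\operatorname{dist}(\cdot,\R^d\setminus\K')$, for a large convex $\K'$ in the interior of its support. We may also assume that $f$ and $g$ are continuous. Indeed, convolving both with a narrow bump function preserves \eqref{eq:haj} on $\K'$, with $\eta/2$ in place of $\eta$.

Let $m_0$ be a median of $f$, and let $m>m_0$. The function $f_+=(f-m)_+$ also satisfies \eqref{eq:haj}. Suppose that $\int f_+^2\,d\mu>3A\int g^2d\mu$. Apply the localization lemma to
\[
\varphi_1=(1_{\{f<m\}}-\tfrac13)\mu,\qquad\varphi_2=(f_+^2-3Ag^2)\mu .
\]
We get a log-concave probability measure $\gamma$ on a segment of $\K'$, with $\gamma(f_+=0)>1/3$ and $\int f_+^2\gamma>3A\int g^2\gamma$. By Cauchy--Schwarz, the first property gives $\int f_+^2\gamma\le3\Var_\gamma f_+$. This contradicts \eqref{eq:needle}. Hence $\int(f-m)_+^2d\mu\le3A\int g^2d\mu$. Let $m\downarrow m_0$, and repeat the argument for $-f$. We conclude that $\Var_\mu f\le\int(f-m_0)^2d\mu\le6A\int g^2d\mu$.
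\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trap}}]
\emph{The barrier.} Let $n=d-1$, $k=\nu/10$ and $\psi(t)=\int_0^t\arctan$. Take $F(x_1,y)=F_1(x_1)+F_2(y)$, where
\[
F_1(x_1)=kF_B(x_1)+\psi(kx_1),\qquad F_2(y)=4F_B(y)+(|y|^2+d^{-2})^{3/2}.
\]
The function $\psi$ is self-concordant, because $(\psi'')^{-1/2}=\sqrt{1+t^2}$ is $1$-Lipschitz. Hence $F_1$ is self-concordant. From $|\psi'|\le\pi/2$ and $F_1''\ge kF_B''\ge2k$ we get $F_1'^2\le5kF_1''$.

The second term of $F_2$ is convex. Along unit directions, its first derivative is at most $3\sqrt2$ in absolute value, and its third derivative is at most $6$. Also $D^2F_2\succeq4D^2F_B\succeq8I$. In the local norm of $F_2$, therefore,
\[
|D^3F_2[h,h,h]|\le(1+6\cdot8^{-3/2})\|h\|_y^3\le2\|h\|_y^3,\qquad|DF_2[h]|\le\tfrac72\|h\|_y .
\]
So $F$ is a self-concordant barrier with parameter at most $5k+13\le\nu$.

Put $\sigma_0=C_1d^{-3/2}\log(d\nu)$, with $C_1$ a large constant. For $d_0$ large we have $\sigma_0^2\le1/d$.

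\emph{Short steps: $\sigma\le\sigma_0$.} The proposed increment $h_1$ of $x_1$ has variance at most $\sigma^2/(2k)$. The test function $x_1$ thus gives $\Gap\le C\sigma_0^2/\nu$. The term $\psi(kx_1)$ shows that the variance of $h_1$ is also at most $2\sigma^2\max\{k^{-2},x_1^2\}$. Taking $S=\{x_1<0\}$ and splitting the integral at $|x_1|=1/k$, we get
\[
\Phi\le\int_{-1}^0\p\big[h_1>|x_1|\big]\,dx_1\le\frac\sigma k+e^{-1/(4\sigma^2)}\le\frac{C\sigma_0}\nu .
\]

\emph{Long steps: $\sigma>\sigma_0$.} We show that the axis $y=0$ is a trap. At $|y|=\rho$, with $q=1-\rho^2$, the tangential and radial eigenvalues of $D^2F_2$ are
\[
\lambda_\perp=\frac8q+3\sqrt{\rho^2+d^{-2}},\qquad
\lambda_\parallel=\lambda_\perp+\frac{16\rho^2}{q^2}+\frac{3\rho^2}{\sqrt{\rho^2+d^{-2}}}.
\]
Both increase with $\rho$. For $\rho\ge1/d$ we have $\lambda_\perp\le13/q$ and $\lambda_\parallel-\lambda_\perp\ge16\rho^2/q+2\rho\ge2\rho/q$. Hence $\lambda_\parallel\ge(1+\rho/7)\lambda_\perp$.

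Let $\rho_0=\sigma_0\sqrt n/6$, which lies in $[1/d,1)$. Let $G^{(1)}$ and $G^{(2)}$ be the two factors of the proposal density. Since $D^2F_2(0)\preceq9I$,
\[
\int_{|y'|\le\rho_0}G_0^{(2)}(y')\,dy'\le\p[\chi_n^2\le n/4]\le e^{-n/4}.
\]
For the reverse proposal, use polar coordinates and substitute $v=\rho\sqrt{\lambda_\parallel}$, so that $dv\ge\sqrt{\lambda_\parallel}\,d\rho$. This gives
\begin{align*}
\int_{\rho_0<|y'|<1}G^{(2)}_{y'}(0)\,dy'
&=\frac{|S^{n-1}|}{(2\pi\sigma^2)^{n/2}}\int_{\rho_0}^1\Big(\frac{\lambda_\perp}{\lambda_\parallel}\Big)^{\frac{n-1}2}v^{n-1}e^{-v^2/(2\sigma^2)}\sqrt{\lambda_\parallel}\,d\rho\\
&\le(1+\rho_0/7)^{-(n-1)/2}.
\end{align*}
For $x=(x_1,0)$ and $z=(z_1,y')$, bound $Q_x(z)$ by $G_x(z)$ when $|y'|\le\rho_0$, and by $G_z(x)$ otherwise. Since $\frac12\iint_{[-1,1]^2}G^{(1)}_{z_1}(x_1)\,dx_1dz_1\le1$, we obtain
\[
\frac12\int_{-1}^1a(x_1,0)\,dx_1\le e^{-n/4}+(1+\rho_0/7)^{-(n-1)/2}\le(d\nu)^{-3}
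\]
for $C_1$ and $d_0$ large. The function $a$ is continuous, by dominated convergence. Testing with the sets $\{|y|\le\rho\}$ and letting $\rho\to0$ gives $\Phi,\Gap\le(d\nu)^{-3}$.
\end{proof}

The annealing bound needs one more lemma, proved in Section~\ref{sec:accept}. It says that no temperature makes the Metropolis filter sensitive to changes of the objective that are much smaller than $\sigma$.

\begin{lemma}\label{lem:sqrt}
Let $G$ be the proposal density for $(B^5,F_B)$ with step size $\sigma$. For $|y|<1$, $\beta\ge0$ and $M>0$, define
\[
A(b)=\int_{B^5}\min\Big\{G_y(z),\ M\,G_z(y)\,e^{-\frac\beta2(|z|+\max\{|z|,b\})}\Big\}\,dz .
\]
Then $\sqrt A$ is $(C/\sigma)$-Lipschitz on $[0,1/2]$, with $C$ independent of $y,\beta,M$ and $\sigma$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anneal}}]
For $x=(u,y)$, let $\omega=u/|u|$, with $\omega=0$ if $u=0$. Put
\[
\lambda=\frac{n-1}4,\qquad V(x)=\sqrt{\cosh(\lambda\omega_1)},\qquad V_0=e^{\lambda/8}.
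\]
We will show that, for every $x$, $\beta$ and $\sigma$,
\begin{equation}\label{eq:drift}
\Ps V(x)\le(1+C\eps^2/\nu)\,V(x)+V_0 .
\end{equation}
We use the standard bounds $\E e^{\inner{\theta,v}}\le e^{|v|^2/(2m)}$ and $\E\inner{\theta,v}^4\le3|v|^4/m^2$, for $\theta$ uniform on the unit sphere of $\R^m$. The first shows that $\E V\le V_0$ when $\omega$ is uniform. This gives $\E V(X_0)\le V_0$. It also proves \eqref{eq:drift} when $u=0$, because the proposed direction is then uniform. Assume from now on that $u\ne0$.

\emph{The proposal.} Write the proposal as $x'=(u',y')$, with $u'=\xi\omega+\varrho\theta$, where $\varrho\ge0$ and $\theta$ is a unit vector orthogonal to $\omega$. By \eqref{eq:ball}, $\theta$ is uniform on the unit sphere of $\omega^\perp$, the variables $(\xi,\varrho)$, $\theta$ and $y'$ are independent, and
\begin{equation}\label{eq:rho}
\E\varrho^2\le n\sigma^2/\nu .
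\end{equation}
Condition on $(\xi,\varrho)$. We may assume $\xi^2+\varrho^2<1$, since otherwise the proposal is rejected. The proposed direction is $\omega\cos\alpha+\theta\sin\alpha$ for a fixed angle $\alpha$. Put $\gamma=|\cos\alpha|$. By the symmetry of $\theta$,
\[
\E_\theta V(x')^2=\cosh(\gamma\lambda\omega_1)\,\E_\theta e^{\lambda\theta_1\sin\alpha}\le\cosh(\gamma\lambda\omega_1)\,e^{\lambda(\sin^2\alpha)/8}.
\]
Since $\log\cosh$ is convex and vanishes at $0$, and since $\sin^2\alpha\le2(1-\gamma)$, it follows that
\begin{equation}\label{eq:super}
\E_\theta V(x')^2\le V(x)^{2\gamma}V_0^{2(1-\gamma)}\le\max\{V(x),V_0\}^2 .
\end{equation}
If $V(x)\le V_0$, then \eqref{eq:super} gives $\Ps V(x)\le V(x)+V_0$, which proves \eqref{eq:drift}.

Suppose that $V(x)>V_0$, and let $Z=V(x')/V(x)-1\ge-1$. By \eqref{eq:super}, $\E_\theta(1+Z)^2\le1$. With norms taken over $\theta$, this gives
\begin{equation}\label{eq:Z}
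\E_\theta Z\le-\tfrac12\|Z\|_2^2,\qquad\|Z\|_2^2\le2 .
\end{equation}

\emph{The filter.} The Hastings factor of the $u$-component depends only on $|u|$, $|u'|$ and $\inner{u,u'}$, so it does not depend on $\theta$. Let $M$ be this factor multiplied by $e^{\beta f(x)}$. Integrating over $y'$, we see that the probability of acceptance given $\theta$ is the quantity $A(b)$ of Lemma~\ref{lem:sqrt}, evaluated at
\[
b=4\eps(1-u_1')=b_0-4\eps\varrho\theta_1,\qquad b_0=4\eps(1-\xi\omega_1).
\]
Both $b$ and $b_0$ lie in $[0,1/2]$. Write $A_0=A(b_0)$ and $\sqrt{A(b)}=\sqrt{A_0}+\Delta$. The lemma gives $|\Delta|\le C\eps\varrho|\theta_1|/\sigma$, and hence $\|\Delta\|_4^2\le C\eps^2\varrho^2/(n\sigma^2)$. By \eqref{eq:Z} and Cauchy--Schwarz,
\begin{align*}
\E_\theta[A(b)Z]&\le-\tfrac12A_0\|Z\|_2^2+2\sqrt{A_0}\,\|\Delta\|_2\|Z\|_2+\|\Delta\|_4^2\|Z\|_2\\
&\le2\|\Delta\|_2^2+\sqrt2\,\|\Delta\|_4^2\ \le\ \frac{C\eps^2\varrho^2}{n\sigma^2}.
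\end{align*}
Given $(\xi,\varrho)$, the expected change of $V$ in one lazy step is $\frac12V(x)\,\E_\theta[A(b)Z]$. Averaging over $(\xi,\varrho)$ and using \eqref{eq:rho} proves \eqref{eq:drift}.

\emph{Conclusion.} Stop the walk when $f\le\eps$ for the first time, and let $\tilde X_t$ be the stopped process. Inequality \eqref{eq:drift} holds for all $(\beta,\sigma)$, so it holds conditionally on the past under any annealing rule. It holds trivially after stopping. By induction,
\[
\E V(\tilde X_N)\le(N+1)\,V_0\,e^{CN\eps^2/\nu}.
\]
If $f(x)\le\eps$, then $\omega_1\ge u_1\ge1/2$, and so $V(x)\ge e^{\lambda/4}/\sqrt2$. By Markov's inequality, the probability of success is at most $\sqrt2\,(N+1)\exp(CN\eps^2/\nu-\lambda/8)$. Since $\lambda/8=(d-6)/32$, the theorem follows.
\end{proof}

\section{Variation of the Acceptance Probability}\label{sec:accept}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:overlap}}]
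By (F1), the eigenvalues of $H(x)^{-1}H(y)$ are $1+O(\|x-y\|_x)$. The Kullback--Leibler divergence between $G_x$ and $G_y$ is therefore at most $C(d+\sigma^{-2})\|x-y\|_x^2\le Cc_0^2$. Pinsker's inequality gives the first claim.

For the second claim, note that $\|x-y\|_x$ and $\|x-y\|_y$ are both at most $2c_0\sigma$. Only this bound will be used, so we may assume $s(x)\le s(y)$. The set
\[
U=\{z:\ \|z-x\|_x\le5\sigma\sqrt d,\ \ \inner{\nabla s(x),z-x}\le0\}
\]
lies in $\operatorname{int}\K$ and has $G_x$-measure at least $\frac12-\frac1{25}$. Let $z\in U$. For $c_0$ small, \eqref{eq:taylor} gives $s(z)\le s(x)+1\le s(y)+1$. For $w\in\{x,y\}$, (F1) gives $\|z-w\|_w\le C\sigma\sqrt d$ and
\[
\Big|\log\frac{G_z(w)}{G_w(z)}\Big|\le C\big(d\|z-w\|_w+\sigma^{-2}\|z-w\|_w^3\big)\le C\sigma d^{3/2}\le1 .
\]
Thus $Q_w\ge e^{-2}G_w$ on $U$, and $\int\min\{Q_x,Q_y\}\ge e^{-2}(\frac12-\frac1{25}-\frac1{20})\ge\frac1{20}$.
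\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reject}}]
Let $\Pi(x,h)=\mu(x)G_x(x+h)$ for $x\in\operatorname{int}\K$, and let $\Pi=0$ otherwise. This density is even in $h$. The proposal $x+h$ is therefore rejected with probability
\[
R(x,h)=\Big(1-\frac{\Pi(x+h,h)}{\Pi(x,h)}\Big)_+\le p\,\Big|1-\Big(\frac{\Pi(x+h,h)}{\Pi(x,h)}\Big)^{1/p}\Big| .
\]
For $x\in\operatorname{int}\K$ and $h\ne0$, the function $t\mapsto\Pi(x+th,h)^{1/p}$ is locally Lipschitz inside the chord of $\K$. It tends to zero at the ends of the chord. Indeed, when $t$ is at distance $t'$ from an end, $\|h\|_{x+th}\ge1/t'$ by (F1), while $\det H=O(t'^{-2d})$ by (F4). We may therefore integrate its derivative over $t\in[0,1]$.

Let $S=\inner{h,\nabla_x\log\Pi}$. The map $(x,h)\mapsto(x+th,h)$ preserves Lebesgue measure. By the inequalities of Jensen and Minkowski,
\[
\|1-a\|_{L^p(\mu)}\le\|R\|_{L^p(\Pi)}\le\int_0^1\big\|(S\,\Pi^{1/p})(x+th,h)\big\|_{L^p(dx\,dh)}\,dt=\|S\|_{L^p(\Pi)} .
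\]

Fix $x$, choose coordinates in which $H(x)=I$, and write $h=\sigma g$ with $g$ standard Gaussian. Then
\[
S=-\sigma\inner{\nabla s(x),g}+\frac\sigma2\sum_{i=1}^dD^3F(x)[e_i,e_i,g]-\frac\sigma2D^3F(x)[g,g,g].
\]
This is an odd function of $g$, and $|\nabla_gS|\le\sigma(\|\nabla s(x)\|_x^*+d+3|g|^2)$ by (F2). Pisier's inequality \cite{Pi} states that $\|\varphi(g)-\E\varphi(g)\|_p\le C\sqrt p\,\||\nabla\varphi(g)|\|_p$ for smooth $\varphi$. Since $p\le d$, it gives
\[
\|S\|_{L^p(\Pi)}\le C\sqrt p\,\sigma\big(d+\big\|\,\|\nabla s\|_x^*\,\big\|_{L^p(\mu)}\big).
\]

It remains to bound the gradient. Let $W=s-\min_\K s$. Apply \eqref{eq:taylor} in the direction of steepest descent, with $\|v\|_x=t=\min\{1,\sqrt{d/\kappa}\}$. This yields
\[
\|\nabla s(x)\|_x^*\le W(x)/t+4L+2\kappa t\le(4+W(x)/d)\Lambda .
\]
If $x^*$ minimizes $s$, then $W(x)/2\ge W((x+x^*)/2)$ by convexity. A change of variables gives $\E_\mu e^{W/2}\le2^d$. Hence $\|W\|_{L^p(\mu)}\le C(d+p)\le Cd$, which completes the proof.
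\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sqrt}}]
Let $\Psi(z,b)$ be the integrand, and let $\partial_\rho$ denote the radial derivative in $z$. Put
\[
D(z)=|\nabla_z\log G_y(z)|+|\nabla_z\log G_z(y)| .
\]
The function $\Psi$ is nonincreasing in $b$, does not depend on $b$ where $|z|>b$, and is Lipschitz in $(z,b)$ where $|z|\le1/2$. In the region $|z|<b$, the exponential factor depends only on $|z|+b$. Hence $-\partial_b\Psi\le-\partial_\rho\Psi+D\Psi$ almost everywhere in that region. Integrate by parts along rays and drop the boundary term, which is nonpositive. For almost every $b$ we obtain
\[
0\le-A'(b)\le\int_{|z|<b}\Big(D+\frac4{|z|}\Big)\Psi\,dz\le\sqrt{A(b)\,J},\qquad
J=\int_{|z|\le1/2}\Big(D+\frac4{|z|}\Big)^2G_y(z)\,dz .
\]
The last step uses Cauchy--Schwarz and $\Psi\le G_y$. The quantity $J$ involves neither $\beta$ nor $M$, and it suffices to show that $J\le C/\sigma^2$.

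Let $q=1-|y|^2$, $m=1/(q\sigma)$ and $R=\|z-y\|_y/\sigma$. By \eqref{eq:ball}, $2I\preceq H(y)\preceq4q^{-2}I$ and $\det H(y)\le64q^{-6}$. On $\{|z|\le1/2\}$, the matrix $H(z)$, its inverse and its derivative are bounded. So on that set,
\[
D(z)\le C(1+mR),\qquad G_y(z)\le C\sigma^{-5}q^{-3}e^{-R^2/2}.
\]

Suppose first that $|y|\le3/4$. Then $m\le C/\sigma$, and
\[
J\le C\int\big(|z|^{-2}+\sigma^{-2}R^2\big)G_y(z)\,dz .
\]
Here $\int R^2G_y=5$. Splitting at $|z|=\sigma$ and using $G_y\le C\sigma^{-5}$ gives $\int|z|^{-2}G_y\le C/\sigma^2$.

Suppose now that $|y|>3/4$. For $|z|\le1/2$ we have $\inner{y,y-z}\ge3/16$, and so $3m/8\le R\le3m$. Since $\sigma^{-5}q^{-3}=\sigma^{-2}m^3$,
\[
J\le C\sigma^{-2}(1+m^4)\,m^3e^{-cm^2}\le C/\sigma^2 .\qedhere
\]
\end{proof}

\section{Facts on Self-Concordant Barriers}\label{sec:sc}

A $\nu$-self-concordant barrier for $\K$, with $\nu\ge1$, is a convex $C^3$ function on $\operatorname{int}\K$ that tends to infinity at the boundary and satisfies
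\[
|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad|DF(x)[h]|^2\le\nu\|h\|_x^2 .
\]
The first inequality is preserved by sums, by affine substitutions, and by multiplication by a constant at least $1$. The parameter adds under sums and scales with the constant. The following facts hold for $x\in\operatorname{int}\K$; see \cite{NN} or \cite[Chapter 4]{Ne}.
\begin{itemize}
\item[(F1)] If $t=\|v\|_x<1$, then $x+v\in\operatorname{int}\K$ and $(1-t)^2H(x)\preceq H(x+v)\preceq(1-t)^{-2}H(x)$.
\item[(F2)] $|D^3F(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.
\item[(F3)] $\inner{\nabla F(x),y-x}\le\nu$ for every $y\in\K$.
\item[(F4)] If $x+v$ and $x-v$ both lie in $\K$, then $\|v\|_x\le\nu+2\sqrt\nu$.
\end{itemize}

\end{document}
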